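\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{An Exact Synchronization Condition and an Order-Optimal Small-Disturbance Gain for Self-Triggered Distributed Predictive Control with Input-Driven Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies self-triggered distributed model predictive control of constrained nonlinear agents whose synchronization parameters are driven by the same inputs as their tracking errors. The existing self-triggered stability theorem for this model covers the tracking errors only. We determine when tracking and synchronization can be made input-to-state stable together for small disturbances, and with what gain. The assumptions are continuously differentiable dynamics, standard constraint and terminal conditions, a common reference rate and clock, and a strongly connected digraph with known bounds on its size and delays. Both answers are given by one scalar function $\rho$, the relative drift that small motions can sustain. If $\rho$ vanishes at a positive amplitude, no controller succeeds, even a centralized one. Otherwise a recursively feasible self-triggered algorithm with one scalar per message succeeds. Its gain is $\rho^{-1}$, which is optimal up to constant factors in argument and value. A mobile robot model exhibits linear gain, square-root gain and impossibility.
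\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ormation} tasks require the members of a multi-agent system (MAS) to follow their own references and to keep pace with each other under state and input constraints. Distributed model predictive control (DMPC) suits such tasks because the constraints enter a local optimal control problem (OCP) directly \cite{christofides}. Recent results include general cooperative objectives with artificial references \cite{koehler} and asynchronous optimization with bounded delays \cite{pierer}.

Measuring and optimizing at every step is expensive, and self-triggered DMPC lets each agent schedule its next update in advance. For example, in \cite{mi}, the inputs and sampling instants of linear agents are designed together. In \cite{wei}, a min-max scheme treats nonlinear agents with communication delays. In \cite{wang}, dynamically coupled subsystems are considered.

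Communication is reduced further by splitting the objective into a geometric task and a dynamic task \cite{skjetne}, so that only a scalar parameter has to be synchronized. In \cite{alessandretti}, a predictive controller accomplishes both tasks for undisturbed agents. In \cite{poghosyan}, exponential synchronization is proved for horizon one on undirected graphs. In both works the parameter has an input of its own. Parameterized synchronization is combined with event triggering in \cite{qin1,qin2}. The closest work is that of Chen \cite{chen}, where the scheme is self-triggered and the parameter is driven by the tracking input. Its main result \cite[Theorem 3]{chen} states that each tracking error is input-to-state stable (ISS) and reaches a terminal region in finite time. No bound on the synchronization error is given, and inside that region the agents stop communicating. Two questions therefore remain: 1) when can one input accomplish both tasks; 2) how small can the errors be kept under disturbances.

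This paper answers both questions for the model of \cite{chen} under Assumptions \ref{a1}--\ref{a3} below. These take the disturbance conditions of \cite{chen} in strict form. They add continuous differentiability, compact constraints, convex input sets, a common reference rate and clock, and a strongly connected graph with known bounds on size and delays. There are three contributions. (1) Tracking and synchronization can be made jointly ISS for small disturbances if and only if a drift function $\rho$ is positive. Necessity holds for all controllers, and sufficiency is achieved by a self-triggered DMPC with scalar messages (Theorems \ref{t3} and \ref{t4}). The linearization of the combined dynamics need not be stabilizable. (2) The gain of this algorithm is $\rho^{-1}$, and no controller has a smaller gain for small disturbances, up to constant factors in argument and value. A linear gain is possible exactly when at most one agent violates a rank condition (Corollary \ref{c1}). (3) Recursive feasibility and constraint satisfaction are retained, and the terminal region is reached within $N$ steps, where $N$ is the horizon of \cite{chen}. Every open-loop phase lasts at least $N$ steps, whereas in \cite{chen} it lasts at most $N$ (Theorems \ref{t1} and \ref{t2}).

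\emph{Notations:} $\mathbb N_{[a,b]}$ is the set of integers from $a$ to $b$. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_P=\sqrt{x^TPx}$, and $\ominus$ for the Pontryagin difference. The classes $\mathcal K$ and $\mathcal{KL}$ are as in \cite{jiang}. The letter $C$ denotes positive constants that depend only on the models and design parameters and may change between occurrences.

\section{Preliminaries and Problem Statements}
\subsection{Problem Formulation}
As in \cite{chen}, agent $i\in\mathbb N_{[1,M]}$, $M\ge2$, has a tracking error $e_i\in\mathbb R^{n_i}$ and a synchronization parameter $s_i\in\mathbb R$ with
\begin{align}
e_i(k+1)&=f_i(e_i(k),u_i(k))+d_i(k),\label{model}\\
s_i(k+1)&=s_i(k)+T[Y_iu_i(k)+Z_iu_{ri}(k)].\label{syn}
\end{align}
Here $T>0$, $Y_i\ne0$ and $Z_i$ are row vectors, $u_{ri}$ is a known reference input, and $\|d_i(k)\|\le\eta_i$ with $\eta_i>0$. The constraints are $e_i(k)\in\mathbb E_i$ and $u_i(k)\in\mathbb U_i$.

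\begin{assumption}\label{a1}
The sets $\mathbb E_i$ and $\mathbb U_i$ are compact neighborhoods of the origin, and $\mathbb U_i$ is convex. The map $f_i$ is continuously differentiable with $f_i(0,0)=0$. On $\mathbb E_i\times\mathbb U_i$ it has a Lipschitz constant $L_i\ge1$ with respect to $e_i$.
\end{assumption}

For $P_i>0$, let $\Omega_i(\varepsilon)=\{e:\|e\|_{P_i}\le\varepsilon\}$ and
\[
\delta_i(\tau)=\eta_i\sqrt{\lambda_{\max}(P_i)}\sum_{l=0}^{\tau-1}L_i^l .
\]

\begin{assumption}\label{a2}
There are $P_i>0$, $K_i$, $\mu_i\in(0,1)$ and $\varepsilon_{ri}>0$ such that every $e\in\Omega_i(\varepsilon_{ri})$ satisfies $e\in\mathbb E_i$, $K_ie\in\mathbb U_i$ and $\|f_i(e,K_ie)\|_{P_i}\le\mu_i\|e\|_{P_i}$. For an integer $N\ge1$ and some $\varepsilon_i>0$,
\begin{equation}\label{margin}
\bar\varepsilon_i\triangleq\varepsilon_i+\delta_i(N)<\varepsilon_{ri},\qquad \mu_i^N\bar\varepsilon_i<\varepsilon_i .
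\end{equation}
\end{assumption}

\begin{assumption}\label{a3}
The agents share the time index $k$, and the reference rate $Z_iu_{ri}(k)$ does not depend on $i$. The communication digraph is strongly connected. A message sent at $k$ arrives at some instant in $\mathbb N_{[k+1,k+h]}$, where $h\ge1$. Common upper bounds on $M$ and $h$ are known.
\end{assumption}

\begin{remark}
In the notation of \cite{chen}, take $L_i=1+L_{g_i}$ and $\mu_i^2=1-\lambda_{\min}(Q_i^*)/\lambda_{\max}(P_i)$. Then \eqref{margin} consists of the strict forms of the disturbance bound and of the condition $\Upsilon_i(N)\le0$ in \cite[Lemma 1]{chen}.
\end{remark}

Put $y_i=TY_i$ and $p_i(k)=s_i(k)-T\sum_{l<k}Z_iu_{ri}(l)$. Then
\[
p_i(k+1)=p_i(k)+y_iu_i(k),\qquad p_i-p_j=s_i-s_j .
\]
The geometric task is $e_i\to0$ and the dynamic task is $s_i-s_j\to0$. We measure them together, including the input error, by
\begin{align*}
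\xi(k)&=\max_i(\|e_i(k)\|+\|u_i(k)\|)+\max_{i,j}|s_i(k)-s_j(k)|,\\
\xi_0&=\max_i\|e_i(0)\|+\max_{i,j}|s_i(0)-s_j(0)|.
\end{align*}

\begin{definition}\label{def}
A controller makes the MAS jointly ISS with gain $\gamma\in\mathcal K$ if there is $\beta\in\mathcal{KL}$ such that
$\xi(k)\le\beta(\xi_0,k)+\gamma(D)$ for all $k$
whenever $\xi_0$ and $D=\sup_{i,k}\|d_i(k)\|$ are sufficiently small.
\end{definition}

\subsection{Drift of the Synchronization Parameters}
Write $u_i=K_ie_i+v_i$ and $F_i(e,v)=f_i(e,K_ie+v)$. The first lemma shows that the terminal feedback tolerates a small offset $v$.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, there are $\lambda_i\in(\mu_i,1)$ and $\zeta,\bar r>0$ such that, for all $i$, $\|v\|\le r\le\bar r$, $e\in\Omega_i(\bar\varepsilon_i)$ and $e'\in\Omega_i(\zeta r)$,
\begin{align}
&K_ie+v\in\mathbb U_i,\qquad F_i(e',v)\in\Omega_i(\zeta r),\label{inv}\\
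&\|F_i(e,v)-F_i(e',v)\|_{P_i}\le\lambda_i\|e-e'\|_{P_i},\label{contr}\\
&\lambda_i^\tau\bar\varepsilon_i+2\zeta\bar r+\delta_i(\tau)\le\bar\varepsilon_i,\quad\tau\in\mathbb N_{[1,N]}.\label{slack}
\end{align}
\end{lemma}
\begin{proof}
The sequence $\mu_i^\tau\bar\varepsilon_i+\delta_i(\tau)$ is convex in $\tau$. It equals $\bar\varepsilon_i$ at $\tau=0$ and is smaller at $\tau=N$ by \eqref{margin}, so it is smaller on all of $\mathbb N_{[1,N]}$. Fix $\lambda_i\in(\mu_i,1)$ for which these strict inequalities persist.

Assumption \ref{a2} bounds the $P_i$-induced norm of $\partial_eF_i(0,0)$ by $\mu_i$. Hence there are $\varepsilon'\in(0,\min_i\bar\varepsilon_i)$ and $\zeta>0$ such that, for all $i$ and small $v$, the map $F_i(\cdot,v)$ is $\lambda_i$-Lipschitz on $\Omega_i(\varepsilon')$ and $\|F_i(0,v)\|_{P_i}\le(1-\lambda_i)\zeta\|v\|$. For small $\bar r$, this gives \eqref{slack}, the second part of \eqref{inv}, and \eqref{contr} for $e\in\Omega_i(\varepsilon')$.

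On the compact set $\varepsilon'\le\|e\|_{P_i}\le\bar\varepsilon_i$, inequality \eqref{contr} holds at $(e',v)=(0,0)$ with margin $(\lambda_i-\mu_i)\varepsilon'$. By uniform continuity it holds for small $\bar r$. Finally, $K_ie\in(\bar\varepsilon_i/\varepsilon_{ri})\mathbb U_i$, and $v\in(1-\bar\varepsilon_i/\varepsilon_{ri})\mathbb U_i$ for small $\bar r$. Convexity gives $K_ie+v\in\mathbb U_i$.
\end{proof}

Choose a positive $\kappa\ge\max_i\|K_iP_i^{-1/2}\|$ and set
\[
\lambda=\max_i\lambda_i,\quad \bar y=\max_i\|y_i\|,\quad
\alpha=\frac{\bar y\kappa}{1-\lambda},\quad A=\alpha\zeta+\bar y .
\]
Apply offsets of norm at most $r\le\bar r$ to the undisturbed agent from a state $e\in\Omega_i(\zeta r)$, and call the resulting change of $p_i$ the \emph{shift}. By Lemma \ref{l1}, the state stays in $\Omega_i(\zeta r)$ and two facts hold.
\begin{itemize}
\item[F1)] One step contributes at most $Ar$ in absolute value.
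\item[F2)] Replacing the initial state by $0$ changes the shift by at most $\bar y\kappa\sum_{\tau\ge0}\lambda^\tau\|e\|_{P_i}=\alpha\|e\|_{P_i}\le Ar$.
\end{itemize}
For a direction $\sigma\in\{+,-\}$, let $S_i^\sigma(l,r)\ge0$ be the maximum of $\sigma$ times the shift over $l$ steps from $e=0$. The \emph{drift functions} of an agent and of the MAS are
\begin{align}
\rho_i^\sigma(r)&=\lim_{l\to\infty}S_i^\sigma(l,r)/l,\nonumber\\
\rho(r)&=\min_{i\ne j}\,[\rho_i^+(r)+\rho_j^-(r)].\label{rho}
\end{align}
The synchronization condition of this paper is
\begin{equation}\label{cond}
\rho(r)>0\quad\text{for all }r\in(0,\bar r].
\end{equation}
It says that for every ordered pair of agents, the first can gain ground or the second can lose ground through arbitrarily small motions.

The drift is realized by a \emph{pattern} $v^\circ$ associated with $(i,\sigma,r)$. Let $l^*$ be the least $l\ge1$ with $S_i^\sigma(l,r)\ge2Ar$. If $r=0$ or there is no such $l$, put $v^\circ\equiv0$. Otherwise $v^\circ$ is zero for $l^*$ steps and then repeats a fixed maximizer of $S_i^\sigma(l^*,r)$ forever. Because of this initial wait, the first $l$ entries require only maximizations with horizons up to $l$. Let $e^\circ$ and $u^\circ=K_ie^\circ+v^\circ$ be the undisturbed response from $e^\circ(0)=0$.

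\begin{lemma}\label{l2}
The limit $\rho_i^\sigma(r)$ exists, is nondecreasing in $r$, and lies in $[0,Ar]$. For all integers $0\le\ell\le\ell'$, the pattern satisfies
\begin{equation}\label{pattern}
\sigma\sum_{\tau=\ell}^{\ell'-1}y_iu^\circ(\tau)\ge\frac{\ell'-\ell}{4}\rho_i^\sigma(r)-8Ar .
\end{equation}
\end{lemma}
\begin{proof}
Write $S(l)=S_i^\sigma(l,r)$. Splitting and concatenating offset sequences and using F2 gives $|S(l+l')-S(l)-S(l')|\le Ar$. Thus $S+Ar$ is subadditive and $S-Ar$ is superadditive. By Fekete's lemma, the limit exists and $|S(l)-l\rho_i^\sigma(r)|\le Ar$. Monotonicity follows from the definition and the range from F1.

If $r=0$ or $l^*$ does not exist, then $\rho_i^\sigma(r)=0$ and \eqref{pattern} is trivial. Otherwise minimality and F1 give $S(l^*)\le3Ar$, so $l^*\rho_i^\sigma(r)\le4Ar$. By F2, a full block contributes at least $Ar$ to the left side of \eqref{pattern}, and a segment shorter than $l^*$ contributes at most $3Ar$. By subtraction, a prefix or suffix of a block contributes at least $-2Ar$, and an inner segment at least $-5Ar$. The initial wait contributes zero. A window containing exactly $q$ full blocks therefore contributes at least $(q-5)Ar$ and has length at most $(q+3)l^*$. This implies \eqref{pattern}.
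\end{proof}

Define $\rho^{-1}(x)=\inf\{r\in(0,\bar r]:\rho(r)\ge x\}$, with $\inf\emptyset=\infty$. Since $\rho(r)\le2Ar$,
\begin{equation}\label{invlow}
\rho^{-1}(x)\ge x/(2A).
\end{equation}
Under \eqref{cond}, $\rho^{-1}(x)\to0$ as $x\to0$.

\subsection{Optimal Control Problem}
Tildes denote undisturbed predictions from the current measurement, and $Q_i,R_i>0$ and $\varpi_i\ge0$ are weights.

If $e_i(0)\in\Omega_i(\bar\varepsilon_i)$, the first triggering instant is $k_i^0=0$. Otherwise the agent solves an initial problem, applies all $N$ inputs, and sets $k_i^0=N$. The initial problem minimizes $\sum_{\tau<N}(\|\tilde e_i(\tau)\|_{Q_i}^2+\|\tilde u_i(\tau)\|_{R_i}^2)+\|\tilde e_i(N)\|_{P_i}^2$ subject to
\begin{equation}\label{init}
\begin{gathered}
\tilde u_i(\tau)\in\mathbb U_i,\quad\tilde e_i(\tau)\in\mathbb E_i\ominus\Omega_i(\delta_i(\tau)),\quad\tau<N,\\
\tilde e_i(N)\in\Omega_i(\varepsilon_i).
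\end{gathered}
\end{equation}
Let $\mathbb X_i$ be the union of $\Omega_i(\bar\varepsilon_i)$ and the set of states for which \eqref{init} is feasible. As $\sum_{l<\tau}L_i^l\le\tau L_i^{\tau-1}$, this set contains every state at which the OCP of \cite{chen} is feasible.

Fix a prediction horizon $\bar N\ge N$. At a triggering instant $k$, the agent holds a target $z$, a direction $\sigma$, an amplitude $r\le\bar r$ and a position $\ell$ in the corresponding pattern. These are specified in Section \ref{sec3}. With $\Delta=\|e_i(k)-e^\circ(\ell)\|_{P_i}$, it solves
\begin{align}
&\textbf{OCP}_i:\ \min_{\tilde u_i}\ \|\tilde e_i(\bar N)\|_{P_i}^2+\sum_{\tau=0}^{\bar N-1}\Big(\|\tilde e_i(\tau)\|_{Q_i}^2\nonumber\\
&\qquad\qquad\qquad+\|\tilde u_i(\tau)\|_{R_i}^2+\varpi_i|\tilde p_i(\tau)-z|^2\Big)\nonumber\\
&\text{subject to, along the whole horizon,}\nonumber\\
&\quad\tilde u_i(\tau)\in\mathbb U_i,\label{cu}\\
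&\quad\|\tilde e_i(\tau)-e^\circ(\ell+\tau)\|_{P_i}\le\lambda_i^\tau\Delta,\label{ce}\\
&\quad\|\tilde u_i(\tau)-u^\circ(\ell+\tau)\|\le\kappa\lambda_i^\tau\Delta.\label{cv}
\end{align}
The solution is marked by $\star$.

\begin{remark}
The analysis uses only \eqref{cu}--\eqref{cv}, so any feasible point may replace the minimizer. The tightening in \eqref{init} is the Lipschitz tightening of \cite{limon}, and \eqref{ce} is a contractive constraint in the spirit of \cite{kothare}. Producing a net displacement by periodic inputs is classical in periodic control \cite{bittanti} and nonholonomic steering \cite{murray}.
\end{remark}

\section{Self-triggering mechanism}\label{sec3}
This section specifies when an agent samples and what it transmits. Let $\Gamma=\max_i\delta_i(\bar N)/\eta_i$. The next triggering instant is $k_i^{t+1}=k_i^t+m_i^t$, where $m_i^t$ is the largest $m\le\bar N$ such that
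\begin{equation}\label{trig}
\|\tilde e_i^\star(\tau)\|_{P_i}+\delta_i(\tau)\le\bar\varepsilon_i,\qquad\tau\in\mathbb N_{[1,m]}.
\end{equation}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, let $e_i(k_i^t)\in\Omega_i(\bar\varepsilon_i)$, and let $\textbf{OCP}_i$ be feasible at $k_i^t$. Then $N\le m_i^t\le\bar N$. For $\tau\in\mathbb N_{[0,m_i^t]}$ one has $e_i(k_i^t+\tau)\in\Omega_i(\bar\varepsilon_i)$ and
\begin{equation}\label{tube}
\|e_i(k_i^t+\tau)-\tilde e_i^\star(\tau)\|_{P_i}\le\Gamma D,
\end{equation}
where $D$ is any bound on $\|d_i\|$ during the phase.
\end{theorem}
\begin{proof}
By \eqref{ce}, $\|\tilde e_i^\star(\tau)\|_{P_i}\le\zeta r+\lambda_i^\tau(\bar\varepsilon_i+\zeta r)$. Hence \eqref{slack} gives \eqref{trig} for $m=N$. Let $\tau\le m_i^t$ and suppose that the actual states before step $\tau$ lie in $\Omega_i(\bar\varepsilon_i)\subseteq\mathbb E_i$, as the predicted ones do. Assumption \ref{a1} gives
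\[
\|e_i(k_i^t+\tau)-\tilde e_i^\star(\tau)\|\le\min\{D,\eta_i\}\sum_{l<\tau}L_i^l .
\]
This implies \eqref{tube}. Together with \eqref{trig} it also gives $e_i(k_i^t+\tau)\in\Omega_i(\bar\varepsilon_i)$, which closes the induction on $\tau$.
\end{proof}

The agents communicate upper and lower versions of their parameters,
\[
p_i^\pm(k)=p_i(k)\pm\alpha\|e_i(k)\|_{P_i}.
\]
Fix a common integer $B\ge M(\bar N+h)$, so that $B\ge2\bar N+2\ge4$, and put $t_n=2nB$. \emph{Round} $n\ge1$ occupies $[t_n,t_{n+1})$. The \emph{snapshot} of agent $i$ for this round is $p_i^\pm$ at its last triggering instant not later than $t_n$. That instant lies in $(t_n-\bar N,t_n]$.

In the first $B$ steps of the round, each agent stores the maximum of its snapshot $p_i^+$ and the values received in these steps. It broadcasts this number at its triggering instants, except in the last $h$ of the $B$ steps. The second half of the round treats the minimum of the $p_i^-$ in the same way. Every message arrives within its own half, and the extreme value crosses an edge in fewer than $\bar N+h$ steps. Since at most $M-1$ edges are needed, at $t_{n+1}$ every agent knows the snapshot extremes
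\[
a_n=\min_ip_i^-,\qquad b_n=\max_ip_i^+ .
\]

All agents then compute the same target $z_n$ and width $W_n$, starting from $z_n=W_n=0$ for $n\le0$. Round $n$ \emph{opens a stage} if $n=1$ or if at least one of the following holds:
\begin{align}
&b_n-a_n\le0.9W_{n-1},\label{in}\\
&[a_n,b_n]\not\subseteq[z_{n-1}-0.6W_{n-1},\,z_{n-1}+0.6W_{n-1}].\label{out}
\end{align}
In that case
\begin{equation}\label{update}
z_n=\frac{a_n+b_n}{2},\qquad W_n=\max\{b_n-a_n,\,0.9W_{n-1}\}.
\end{equation}
Otherwise $(z_n,W_n)=(z_{n-1},W_{n-1})$. In both cases $W_n\ge0.9W_{n-1}$, and $a_n,b_n$ lie within $0.6W_n$ of $z_n$.

Choose an amplitude factor
\begin{equation}\label{theta}
0\le\vartheta\le\frac{1-\lambda}{500AB}
\end{equation}
and put $r(W)=\min\{\bar r,\vartheta W\}$. Algorithm \ref{alg} collects the steps.

\begin{algorithm}
\caption{Self-Triggered DMPC with Drift Patterns}\label{alg}
\begin{algorithmic}[1]
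\State If $e_i(0)\notin\Omega_i(\bar\varepsilon_i)$, solve the initial problem and apply its $N$ inputs.
\State At $k_i^t$, measure $e_i$ and $p_i$. Let $n\ge-1$ satisfy $k_i^t\in[t_{n+1},t_{n+2})$.
\State Set $z=z_n$ and $r=r(W_n)$. Set $\sigma=+$ if $p_i\le z$, and $\sigma=-$ otherwise.
\State If $t\ge1$ and $(\sigma,r)$ is the same as at $k_i^{t-1}$, increase $\ell$ by $m_i^{t-1}$. Otherwise set $\ell=0$.
\State Solve $\textbf{OCP}_i$ and compute $m_i^t$ from \eqref{trig}.
\State Broadcast the stored maximum or minimum if the current round calls for it.
\State Apply the first $m_i^t$ inputs and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm does not use the function $\rho$, the actual disturbance level, or any knowledge of which agents can move in which direction. It does require global solutions of the possibly nonconvex problems defining $S_i^\sigma$, whose horizons can grow as $r\to0$. Repeated maximum and minimum consensus is borrowed from distributed stopping rules \cite{yadav,saraswat}. The adaptation of $W_n$ follows the zooming idea of \cite{brockett}.
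\end{remark}

\section{Feasibility and Stability Analysis}
Assumptions \ref{a1}--\ref{a3} and \eqref{theta} are in force throughout this section. We prove feasibility first, then stability, and finally the converse.

\begin{theorem}\label{t2}
If $e_i(0)\in\mathbb X_i$ for all $i$, then every optimization problem in Algorithm \ref{alg} is feasible. For all disturbances with $\|d_i(k)\|\le\eta_i$, the state and input constraints hold, and $e_i(k)\in\Omega_i(\bar\varepsilon_i)\subset\Omega_i(\varepsilon_{ri})$ for all $k\ge N$.
\end{theorem}
\begin{proof}
In the initial phase, the induction used for Theorem \ref{t1} gives $\|e_i(\tau)-\tilde e_i(\tau)\|_{P_i}\le\delta_i(\tau)$. By \eqref{init}, the constraints hold and $e_i(k_i^0)\in\Omega_i(\bar\varepsilon_i)$.

Suppose that $e_i(k_i^t)\in\Omega_i(\bar\varepsilon_i)$, and consider the candidate $\tilde u_i(\tau)=K_i\tilde e_i(\tau)+v^\circ(\ell+\tau)$. If $\tilde e_i(\tau)\in\Omega_i(\bar\varepsilon_i)$, comparison with $e^\circ$ through Lemma \ref{l1} gives $\|\tilde e_i(\tau+1)\|_{P_i}\le\lambda_i\bar\varepsilon_i+2\zeta r\le\bar\varepsilon_i$. The candidate therefore stays in $\Omega_i(\bar\varepsilon_i)$. Now \eqref{inv} gives \eqref{cu}, iteration of \eqref{contr} gives \eqref{ce}, and the choice of $\kappa$ gives \eqref{cv}. A minimizer exists by compactness. Theorem \ref{t1} keeps the state in $\Omega_i(\bar\varepsilon_i)$ up to $k_i^{t+1}$, and induction on $t$ finishes the proof.
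\end{proof}

Two lemmas prepare the stability theorem. Both concern the closed loop of Theorem \ref{t2}.

\begin{lemma}\label{l3}
Let $k'$ be a triggering instant of agent $i$ and let $k\ge k'$. Let $r$ bound the amplitudes that the agent selects in $[k',k)$, and let $D$ bound $\|d_i\|$ from $k'$ on. Then
\begin{align}
p_i^+(k)&\le p_i^+(k')+(k-k')(3Ar+\alpha\Gamma D),\label{crude}\\
\alpha\|e_i(k)\|_{P_i}&\le\lambda^{k-k'}\alpha\|e_i(k')\|_{P_i}+\frac{2Ar+\alpha\Gamma D}{1-\lambda}.\label{decay}
\end{align}
If every selection in $[k',k)$ equals $(-,r)$, then
\begin{equation}\label{drift}
p_i^+(k)\le p_i^+(k')+10Ar-(k-k')\Big(\frac{\rho_i^-(r)}4-\alpha\Gamma D\Big).
\end{equation}
Estimates \eqref{crude} and \eqref{drift} also hold for $-p_i^-$, with $(+,r)$ and $\rho_i^+$ in the latter.
\end{lemma}
\begin{proof}
Consider one phase and let $\Delta_\tau=\|e_i(k_i^t+\tau)-e^\circ(\ell+\tau)\|_{P_i}$. For $1\le\tau\le m_i^t$, \eqref{ce} and \eqref{tube} give
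\begin{equation}\label{dd}
\Delta_\tau\le\lambda^\tau\Delta_0+\Gamma D .
\end{equation}
By \eqref{cv}, the change of $p_i$ differs from the shift of the pattern by at most $\alpha(1-\lambda^\tau)\Delta_0$. Adding $\alpha$ times \eqref{dd} yields
\begin{align}
p_i(k_i^t+\tau)+\alpha\Delta_\tau&\le p_i(k_i^t)+\alpha\Delta_0+\alpha\Gamma D\nonumber\\
&\quad+\sum_{l<\tau}y_iu^\circ(\ell+l).\label{tel}
\end{align}
Replacing $\alpha\Delta_\tau$ by $\alpha\|e_i(k_i^t+\tau)\|_{P_i}$ costs at most $Ar$, also for $\tau=0$. By F1, $p_i^+$ thus grows by at most $(\tau+2)Ar+\alpha\Gamma D$, and summation over the phases gives \eqref{crude}. The same replacement in \eqref{dd}, followed by iteration, gives \eqref{decay}.

If the selection does not change, the pattern continues from phase to phase. Then \eqref{tel} telescopes and the replacement is needed only at $k'$ and $k$. With \eqref{pattern}, this proves \eqref{drift}. The argument for $-p_i^-$ is symmetric.
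\end{proof}

For a round $n\ge1$ and an agent $i$, let $k_a$ be the snapshot instant and let $k_b$ be the first triggering instant not earlier than $t_{n+1}$. Then $k_b-k_a\le3B$. The amplitudes selected in $[k_a,k_b)$ come from $W_{n-2}$ or $W_{n-1}$, so they are at most $2\vartheta W_n$. Let $D$ bound all disturbances from $t_n-\bar N$ on. By \eqref{crude} and \eqref{theta}, for $k\in[k_a,k_b]$,
\begin{equation}\label{round}
\begin{aligned}
p_i^+(k)&\le b_n+0.036W_n+(k-k_a)\alpha\Gamma D,\\
p_i^-(k)&\ge a_n-0.036W_n-(k-k_a)\alpha\Gamma D .
\end{aligned}
\end{equation}
The snapshot instant for round $n+1$ lies in this interval. Put $C_0=120\alpha\Gamma$.

\begin{lemma}\label{l4}
Let $n\ge1$, $W=W_n$ and $r=r(W)$, and let $D$ be as in \eqref{round}. Suppose that $\rho(r)>0$ and $C_0D\le\rho(r)$. Then some round after $n$ opens a stage, and the first such round $n'$ satisfies $t_{n'}-t_n\le6W/\rho(r)$. If round $n$ itself opened a stage, then $W_{n'}=0.9W$.
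\end{lemma}
\begin{proof}
Put $z=z_n$ and $c=\max\{b_n-z,z-a_n\}\le0.6W$. For a fixed agent $i$, let
\[
E(k)=0.05W+\alpha\Gamma D\Big(k-k_a+\frac1{1-\lambda}\Big).
\]

First, let $k\ge k_b$ be a triggering instant such that the agent uses $z$ and $r$ throughout $[k_b,k]$. Since $\alpha\|e_i(k_a)\|_{P_i}\le(b_n-a_n)/2\le c$, estimate \eqref{decay} gives, for $k'\in[k_b,k]$,
\begin{equation}\label{esmall}
\alpha\|e_i(k')\|_{P_i}\le\lambda^{k'-k_b}c+\frac{4A\vartheta W+\alpha\Gamma D}{1-\lambda}.
\end{equation}
We claim that there is $k'\in[k_b,k]$ with
\begin{equation}\label{key}
p_i^+(k)\le z+\lambda^{k'-k_b}c-\frac{k-k'}4\rho_i^-(r)+E(k).
\end{equation}
There are two cases.
\begin{itemize}
\item[i)] The agent selects $\sigma=-$ at all its triggering instants in $[k_b,k]$. Take $k'=k_b$ and combine \eqref{round} with \eqref{drift}, using $10Ar\le0.005W$.
\item[ii)] Otherwise let $k'$ be the last of these instants with $\sigma=+$. Then $p_i(k')\le z$, so $p_i^+(k')-z$ is bounded by \eqref{esmall}. If $k'<k$, apply \eqref{crude} to the phase starting at $k'$ and \eqref{drift} afterwards. Extending the drift term over that first phase costs at most $\bar NAr$. The terms involving $A$ total at most
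$(4/(1-\lambda)+4\bar N+10)A\vartheta W\le0.01W$.
\end{itemize}
This proves \eqref{key}. Its mirror image bounds $p_i^-$ from below in terms of $\rho_i^+$.

Next, let $l_0=\lceil2/(1-\lambda)\rceil$, so that $\lambda^{l_0}\le1/6$. Let $n^*$ be the least integer with
\[
2B(n^*-n-2)\ge l_0+5W/\rho(r).
\]
Since $W/\rho(r)\ge1/(2A\vartheta)\ge250B/(1-\lambda)$,
\begin{align*}
t_{n^*}-t_n+\bar N+\frac1{1-\lambda}
&\le7B+l_0+\frac1{1-\lambda}+\frac{5W}{\rho(r)}\\
&\le\frac{6W}{\rho(r)} .
\end{align*}
Hence $C_0D\le\rho(r)$ gives $E(k)\le0.1W$ for $k\le t_{n^*}$. Consider a round $n''\in\mathbb N_{[n+1,n^*]}$ such that no stage opens strictly between $n$ and $n''$. By \eqref{round} if $n''=n+1$, and by \eqref{key} and its mirror image otherwise,
\begin{equation}\label{hull}
[a_{n''},b_{n''}]\subseteq[z-c-0.1W,\,z+c+0.1W].
\end{equation}

Suppose now that no stage opens strictly between $n$ and $n^*$. The snapshot instant $k$ of every agent for round $n^*$ satisfies $k-k_b\ge l_0+5W/\rho(r)$. Let agent $i$ attain $b_{n^*}$ and let agent $j$ attain $a_{n^*}$. If $i=j$, then \eqref{esmall} gives $b_{n^*}-a_{n^*}=2\alpha\|e_i(k)\|_{P_i}\le0.4W$.

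If $i\ne j$, then $\rho_i^-(r)\ge\rho(r)/2$ or $\rho_j^+(r)\ge\rho(r)/2$ by \eqref{rho}. By symmetry, assume the former. If $k'-k_b\ge l_0$ in \eqref{key}, then $\lambda^{k'-k_b}c\le0.1W$. If not, then $k-k'\ge5W/\rho(r)$, and the subtracted drift is at least $5W/8>c$. Either way, $b_{n^*}\le z+0.2W$. Moreover, $a_{n^*}\ge z-0.7W$ by \eqref{hull}.

Thus \eqref{in} holds at $n^*$, which proves $n'\le n^*$. If round $n$ opened a stage, then $c\le0.5W$, so \eqref{hull} excludes \eqref{out} at $n'$. Round $n'$ therefore satisfies \eqref{in}, and \eqref{update} gives $W_{n'}=0.9W$.
\end{proof}

We can now state the main theorem. Its first part recovers the tracking conclusion of \cite{chen}, and its second part extends it to the dynamic task.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{theta} hold, let $e_i(0)\in\mathbb X_i$ for all $i$, and let the $s_i(0)$ be arbitrary. Then Algorithm \ref{alg} has the following properties.
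\begin{itemize}
\item[1)] If $\vartheta=0$, then $\|e_i(k)\|\le C\lambda^k\|e_i(0)\|+C\sup_l\|d_i(l)\|$ for every $i$ and $k$.
\item[2)] If $\vartheta>0$ and \eqref{cond} holds, the MAS is jointly ISS. Specifically, if $D=\sup_{i,k}\|d_i(k)\|\le\rho(\bar r)/C_0$, then
\begin{equation}\label{main}
\xi(k)\le C\min\Big\{\xi_0,\rho^{-1}\Big(\frac{C\xi_0}{k+1}\Big)\Big\}+C\rho^{-1}(C_0D).
\end{equation}
Moreover, $\xi(k)\to0$ for all disturbances with $\|d_i(k)\|\le\eta_i$ that tend to zero.
\end{itemize}
\end{theorem}
\begin{proof}
An agent that uses the initial problem has $\|e_i(0)\|_{P_i}>\bar\varepsilon_i$. By compactness, its states, its inputs and its change of $p_i$ in that phase are at most $C\|e_i(0)\|$. Part 1 follows from this and \eqref{decay} with $r=0$.

For part 2, we first compare $\xi$ with the widths. During each phase, \eqref{cv} gives
\begin{equation}\label{ubound}
\|u_i(k)\|\le(2\kappa\zeta+1)r+\kappa\|e_i(k_i^t)\|_{P_i}.
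\end{equation}
All amplitudes selected before $t_2$ vanish. Lemma \ref{l3} and \eqref{ubound} thus give
\begin{equation}\label{start}
W_1+\xi(k)\le C(\xi_0+D),\qquad k\le t_1 .
\end{equation}
By \eqref{round} and $b_n-a_n\le1.2W_n$, all values $p_i^\pm(k)$ with $k\in[k_a,k_b]$ lie in a common interval of length
\begin{equation}\label{length}
1.272W_n+6B\alpha\Gamma D .
\end{equation}
This length bounds $|p_i-p_j|$ and $2\alpha\|e_i\|_{P_i}$. With \eqref{ubound},
\begin{equation}\label{xiW}
\xi(k)\le C(W_n+D),\qquad k\in[t_n,t_{n+1}),\ n\ge1 .
\end{equation}

Put $W_D=\rho^{-1}(C_0D)/\vartheta$, which is finite. By \eqref{invlow}, $C_0D\le2A\vartheta W_D$. Hence $D\le CW_D$ and $6B\alpha\Gamma D\le0.01W_D$. There are two kinds of stages.
\begin{itemize}
\item[i)] A stage of width $W>W_D$ has $\rho(r(W))\ge C_0D$ and $\rho(r(W))>0$. By Lemma \ref{l4}, it is followed within $6W/\rho(r(W))$ steps by a stage of width $0.9W$.
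\item[ii)] A stage of width $W\le W_D$ either lasts forever or, by \eqref{length}, is followed by one of width at most $2W_D$.
\end{itemize}
Consequently, for any $\omega>2W_D$, the inequality $W_n\le\omega$ persists once it holds. Until it holds, the widths decrease geometrically, so it holds whenever $t_n-t_1\ge60W_1/\rho(r(\omega))$. Taking the infimum over $\omega$ gives, for $n\ge2$,
\begin{equation}\label{Wn}
W_n\le2W_D+\min\Big\{W_1,\frac1\vartheta\rho^{-1}\Big(\frac{60W_1}{t_n-t_1}\Big)\Big\}.
\end{equation}

By \eqref{start}, \eqref{xiW} and \eqref{Wn}, $\xi(k)\le C(\xi_0+W_D)$ for all $k$. This proves \eqref{main} when $\xi_0\le D$ and, in view of \eqref{invlow}, when $k<8B$. In the remaining case $W_1\le C\xi_0$, and the round containing $k$ satisfies $t_n-t_1\ge(k+1)/2$. Then \eqref{xiW} and \eqref{Wn} give \eqref{main}.

The first term of \eqref{main} is nondecreasing in $\xi_0$, is at most $C\xi_0$, and tends monotonically to zero in $k$. The second is bounded, is nondecreasing in $D$, and tends to zero with $D$. They are therefore dominated by a $\mathcal{KL}$ function and a $\mathcal K$ function, as Definition \ref{def} requires.

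Finally, let the disturbances tend to zero and fix any $D\in(0,\rho(\bar r)/C_0]$. From some round on, Lemma \ref{l4}, \eqref{length} and \eqref{xiW} apply with this $D$. The stage then in progress ends if its width exceeds $W_D$, and later stages obey i) and ii). Hence $\limsup_k\xi(k)\le CW_D$. Letting $D\to0$ gives $\xi(k)\to0$.
\end{proof}

The converse uses the linearization. Let $G_i$ and $H_i$ be the Jacobians of $f_i$ at the origin with respect to state and input. The matrix $G_i^c=G_i+H_iK_i$ is Schur stable by Assumption \ref{a2}. Define
\begin{gather*}
q_i=y_iK_i(I-G_i^c)^{-1},\qquad g_i=y_i+q_iH_i,\\
\Phi_i(e,v)=F_i(e,v)-G_i^ce-H_iv .
\end{gather*}
Both $\Phi_i$ and its derivative vanish at the origin. Substituting \eqref{model} into $y_iK_ie_i=q_i(I-G_i^c)e_i$ gives
\begin{align}
y_iu_i(k)&=q_i[e_i(k)-e_i(k+1)]+g_iv_i(k)\nonumber\\
&\quad+q_i\Phi_i(e_i(k),v_i(k))+q_id_i(k).\label{ident}
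\end{align}
Call agent $i$ \emph{regular} if $g_i\ne0$. By a column operation and a Schur complement, this is equivalent to
\begin{equation}\label{rank}
\operatorname{rank}\begin{bmatrix}G_i-I&H_i\\0&Y_i\end{bmatrix}=n_i+1,
\end{equation}
the rank condition familiar from integral control \cite{davison}. The first term of \eqref{ident} telescopes. For a regular agent, the constant offsets $\pm rg_i^T/\|g_i\|$ give $\rho_i^\pm(r)\ge\|g_i\|r-o(r)$, and so $\rho_i^\pm(r)\ge r/C$ on $(0,\bar r]$ by monotonicity. For a nonregular agent, $\rho_i^\pm(r)=o(r)$, and $q_i\ne0$ because $y_i\ne0$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that some controller makes the MAS jointly ISS with gain $\gamma$. The controller may be centralized, sample at every step and know the disturbances in advance. Then \eqref{cond} holds, and there is $C$, independent of the controller, such that
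\begin{equation}\label{lower}
\gamma(D)\ge\frac1C\,\rho^{-1}\Big(\frac DC\Big)
\end{equation}
for all sufficiently small $D>0$. Condition \eqref{cond} is necessary even if Definition \ref{def} is required only for $D=0$.
\end{theorem}
\begin{proof}
Suppose that $\rho_i^+(r)=\rho_j^-(r)=0$ for some $i\ne j$ and $r>0$. Take zero disturbances and zero initial tracking errors, with $s_j(0)>s_i(0)$. For small $\xi_0$, the offsets $v=u-Ke$ of both agents have norm at most $r$, and $\xi(k)\to0$.

Fix $l\ge1$ and apply the block $v_i(0),\dots,v_i(l-1)$ periodically from the zero state. By \eqref{contr}, every block starts at a state of $P_i$-norm at most $\epsilon_l=\|e_i(l)\|_{P_i}+\lambda^l\zeta r$. By F2, every block has shift at least $p_i(l)-p_i(0)-\alpha\epsilon_l$. This number cannot be positive, because $\rho_i^+(r)=0$. As $\epsilon_l\to0$, we obtain $\limsup_lp_i(l)\le p_i(0)$. In the same way, $\liminf_lp_j(l)\ge p_j(0)$. This contradicts $\xi(k)\to0$ and proves \eqref{cond}.

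For \eqref{lower}, start from $\xi_0=0$ and fix a small $D>0$. Every disturbance of size $D$ gives $\xi(k)\le\gamma(D)$. With $r=C\gamma(D)$, every agent thus has $\|v_i(k)\|\le r$ and $e_i(k)\in\Omega_i(\zeta r)$, and $r\le\bar r$ for small $D$. Taking $\|d_i(0)\|=D$ in $d_i(0)=e_i(1)-F_i(0,v_i(0))$ shows that $D\le Cr$. It suffices to prove $\rho(r)\ge D/C$.

Let $(i,j)$ attain the minimum in \eqref{rho}. If one of these agents is regular, then $\rho(r)\ge r/C$ and we are done. Otherwise apply the constant disturbances
\[
d_i=-Dq_i^T/\|q_i\|,\qquad d_j=Dq_j^T/\|q_j\|,
\]
and none to the other agents. Let $\hat e_i$ be the undisturbed response from zero to the realized offsets $v_i$. By \eqref{contr}, $\|e_i(k)-\hat e_i(k)\|\le CD$. Both states lie in $\Omega_i(\zeta r)$, and the derivative of $\Phi_i$ tends to zero with $r$. So, for small $D$,
\[
|q_i\Phi_i(e_i,v_i)-q_i\Phi_i(\hat e_i,v_i)|\le\|q_i\|D/2 .
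\]
Sum \eqref{ident} over $l$ steps along both trajectories and subtract. The telescoped terms are bounded, so
\[
p_i(l)-p_i(0)\le S_i^+(l,r)-l\|q_i\|D/2+C .
\]
The same argument for agent $j$ gives
\[
p_j(l)-p_j(0)\ge-S_j^-(l,r)+l\|q_j\|D/2-C .
\]
Since $p_j-p_i$ is bounded, dividing by $l$ and letting $l\to\infty$ yields $\rho(r)\ge(\|q_i\|+\|q_j\|)D/2$.
\end{proof}

\begin{corollary}\label{c1}
Under Assumptions \ref{a1}--\ref{a3}, the following statements hold.
\begin{itemize}
\item[1)] The MAS can be made jointly ISS if and only if \eqref{cond} holds. In that case Algorithm \ref{alg} does so for every $\vartheta>0$ satisfying \eqref{theta}.
\item[2)] If $\rho(r)$ has exact order $r^\nu$ as $r\to0$, then the best achievable gain has exact order $D^{1/\nu}$ as $D\to0$.
\item[3)] A linear gain is achievable if and only if at most one agent violates \eqref{rank}. In that case the first term of \eqref{main} can be replaced by $C'\varrho^k\xi_0$, where $C'$ and $\varrho<1$ are uniform for bounded $\xi_0$.
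\end{itemize}
\end{corollary}
\begin{proof}
Parts 1 and 2 combine Theorems \ref{t3} and \ref{t4}. If two agents are nonregular, then $\rho(r)=o(r)$, and \eqref{lower} excludes a linear gain. Otherwise every pair contains a regular agent, so $\rho(r)\ge r/C$ and the gain in \eqref{main} is linear. Until $W_n\le2W_D$, each stage then lasts at most $C(1+W_1)$ steps and multiplies the width by $0.9$. With \eqref{start} and \eqref{xiW}, this gives the exponential bound.
\end{proof}

\section{Illustrative Example}
We evaluate the criterion analytically for the mobile robot model of \cite{chen}. Take $M\ge2$ identical robots with constant reference velocities $v_r>0$ and $w_r$. Omitting the agent index and marking successor states by a prime,
\begin{align*}
x_e'&=x_e+T[(w_r-w_e)y_e+v_e],\\
y_e'&=y_e+T[-(w_r-w_e)x_e+v_r\sin\theta_e],\\
\theta_e'&=\theta_e+Tw_e .
\end{align*}
The input is $u=[v_e,w_e]^T$, and the constraints are boxes around the origin. The linearization is controllable, so Assumptions \ref{a1} and \ref{a2} hold for suitable terminal ingredients and small $\eta_i$. Let the network satisfy Assumption \ref{a3}. Tracking alone always has a linear gain by Theorem \ref{t3}, but the joint problem has three regimes.

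\emph{1) $Y=[0,-1]$, the choice in \cite{chen}.} Here $TYu=\theta_e-\theta_e'$, so all shifts are bounded and $\rho\equiv0$. No controller makes the MAS jointly ISS. Indeed, without disturbances the differences of $s+\theta_e$ between robots are constant, so both tasks can be met only if these differences vanish initially. The tracking theorem of \cite{chen} therefore cannot be extended to synchronization without a further condition.

\emph{2) $Y=[-1,0]$ and $w_r\ne0$.} The linearization has the equilibrium $e=[0,1,0]^T$, $u=[-w_r,0]^T$, at which $Yu\ne0$. Since $[G-I,\ H]$ has full row rank, \eqref{rank} holds. Algorithm \ref{alg} gives a linear gain and exponential convergence.

\emph{3) $Y=[-1,0]$ and $w_r=0$.} With $V=x_e+\theta_ey_e$, direct substitution gives
\[
TYu=V-V'+T\theta_e'(w_ex_e+v_r\sin\theta_e).
\]
At amplitude $r$, the mean shift per step is thus the mean of $Tv_r\theta_e'\theta_e$ up to $O(r^3)$. Hence $\rho_i^\pm(r)\le Cr^2$.

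For $\varphi\in\{\pi/3,2\pi/3\}$, the linearization has a periodic solution with $x_e=v_e=0$ and $\theta_e(k)=a\cos(\varphi k)$. Apply its offsets $u-Ke$, with $a$ a fixed small multiple of $r$. As $G^c$ is Schur stable, the nonlinear response differs from this solution by $O(r^2)$ and a decaying transient. The mean shift is then $Tv_ra^2\cos(\varphi)/2+O(r^3)$, that is, $\pm Tv_ra^2/4+O(r^3)$. So $\rho$ has exact order $r^2$. The best gain on a straight reference has order $\sqrt D$, and Algorithm \ref{alg} attains it.

Every integer exponent $\nu\ge2$ occurs as well. Consider identical scalar agents $e'=e+u-e^\nu$ with $TY=1$ and $K=-1$. Then $u=e'-e+e^\nu$, so $\rho_i^\pm(r)\le Cr^\nu$. The constant offset $r$ gives $e=r+O(r^\nu)$ after the first step, so $\rho_i^+(r)\ge r^\nu/C$. The best gain has order $D^{1/\nu}$. For even $\nu$ one has $\rho_i^-\equiv0$, so the agents synchronize although none of them can drift backwards. Reversing the sign of $e^\nu$ in a single agent then gives $\rho\equiv0$ and makes joint ISS impossible.

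\section{Conclusions}
For agents whose synchronization parameters are driven by their tracking inputs, and under Assumptions \ref{a1}--\ref{a3}, the drift function $\rho$ decides whether the geometric and dynamic tasks can be made jointly ISS. It also determines the best small-disturbance gain up to constant factors in argument and value. A recursively feasible self-triggered DMPC with scalar messages attains that gain. The constants, including the disturbance threshold $\rho(\bar r)/C_0$, are conservative. Unequal reference rates and graphs that are not strongly connected are not covered.

\end{document}
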